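# A 5/2 law for the standard cable model with saturating synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

The power spectrum of the membrane potential of cortical neurons falls off as $1/f^\alpha$, with $\alpha$ near 2.5. It has been argued that standard cable theory cannot give $\alpha<3$ under synaptic bombardment, and that non-ideal capacitors should be used instead. Here we determine the high-frequency spectrum of the standard model without linearizing it. The neuron is any finite tree of cylinders with Hodgkin–Huxley currents. Conductance events arrive one at a time along the dendrites, at history-dependent rates bounded above and below. Their amplitudes are independent, with finite moments of some positive and some negative order. For exponential synapses, we prove an asymptotic formula for the power in frequency bands, uniform from weak to saturating input. It shows that the lower limit of the exponent is $5/2$. This value is reached over arbitrarily many decades when synapses saturate and dendrites dominate the admittance of the recording site. It survives a finite rise time if the synapses are strong enough. For a fixed neuron with exponential synapses, the possible exponents as $f\to\infty$ are exactly $(5/2,7/2]$ without a lumped capacitance at the recording site, and $(3,9/2]$ with one. The results are asymptotic, and do not establish that cortical neurons operate in the saturated regime.

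## 1 Introduction

Synaptic noise recorded in cortical neurons has a power spectral density (PSD) whose high-frequency exponent is about 2.5 [1, 2]. Bédard and Destexhe [3] found larger exponents in a ball-and-stick model driven by currents and in simulations of reconstructed cells. They concluded that the standard cable model cannot produce an exponent below 3, and obtained the observed slope by fitting a Maxwell–Wagner relaxation time of the membrane. Their argument raises a basic question: which exponents does the standard model allow?

For linear cables driven by currents, half-integer exponents are well known [4]. The closest earlier analysis is that of Pettersen et al. [5], who derived the exponents of the ball-and-stick model. In their formulas, white dendritic currents give a somatic exponent of $5/2$, so exponential synaptic currents give $9/2$. They attribute the observed spectra to $1/f$ channel noise. Network correlations have also been proposed as a source of fractional exponents [6].

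Synapses, however, are conductances, and their effects do not add. Finite conductance events have been analyzed in isopotential cells [7–9]. For a dendrite, Gowers and Richardson [10] work in the Gaussian approximation and leave finite amplitudes as a problem for further work.

In the present paper, we solve the high-frequency problem for finite amplitudes, under the assumptions of Section 2, and find that the limit is $5/2$. The mechanism is simple. A strong conductance clamps its site to the reversal potential, and so produces a step of voltage, with power $\omega^{-2}$. The step is seen only within a length constant, which shrinks as $\omega^{-1/2}$. The product is $\omega^{-5/2}$.

Saturation of a single synapse is classical [11]. The difficulty is to control a stationary population of interacting synapses, coupled to active currents, when no expansion in synaptic strength is available.

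## 2 Materials and Methods

The neuron is a finite connected tree $\mathcal T$ of uniform cylinders, with path distance $d$. Branch $b$ has capacitance $c_b$ and axial resistance $r_b$ per unit length, and we put $\eta_b=\sqrt{c_b/r_b}$. Each node may carry a lumped capacitance in $[0,C_{\max}]$, representing for instance a soma. We record at a node $o$ with lumped capacitance $C_0$. Any dendritic point can be declared a node with $C_0=0$.

Let $m$ be the total capacitance measure and $\|\cdot\|$ the norm of $L^2(m)$. Let $A$ be the axial current operator, with sealed ends and Kirchhoff conditions. Its quadratic form is $\mathcal E(u)=\int|u'|^2\,dx/r$. The model is

$$
m\,\partial_tV+AV+\sum_{t_j\le t}g_j\,a_{\sigma_j}(t-t_j)\,\big(V(x_j,t)-E_{\sigma_j}\big)\,\delta_{x_j}=m\,F(x,V,w),
\qquad \partial_tw=\Gamma(x,V,w). \tag{1}
$$

The term $F$ contains the leak and the voltage-gated currents, and $w$ is a finite vector of gating variables. Both $F$ and $\Gamma$ are measurable in $x$ and smooth in $(V,w)$, with bounds uniform in $x$. As in Hodgkin–Huxley models, they preserve a bounded box whose voltage range contains the two synaptic reversal potentials $E_e\ne E_i$. All solutions considered lie in this box.

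We use the standard theory of weak parabolic solutions [12]. Solutions are unique, $V$ is continuous, and $\|\partial_tV\|$ is locally square integrable. The linear equations below obey the comparison principle, as one sees by testing with a negative part.

Event $j$ has a time $t_j$, a position $x_j$, a type $\sigma_j\in\{e,i\}$ and an amplitude $g_j>0$. Each kernel $a_\sigma$ is either *exponential*, $e^{-t/\tau}$, or has a *finite rise time*, meaning $(t/\tau)e^{-t/\tau}$ or $e^{-t/\tau}-e^{-t/\tau'}$ with $\tau'<\tau$.

Events occur one at a time. Given the past, including that of the neuron and of any surrounding network, type $\sigma$ occurs at rate $\nu_\sigma(x,t)$ per unit length, where

$$0<\nu_-\le\nu_\sigma(x,t)\le\nu_+ .$$

Each amplitude is drawn independently from a law $\mu$. Precisely, for every predictable $f\ge0$ [13],

$$
\mathbb E\sum_jf(t_j,x_j,\sigma_j,g_j)=\mathbb E\sum_\sigma\int f(t,x,\sigma,g)\,\nu_\sigma(x,t)\,dt\,dx\,\mu(dg). \tag{2}
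$$

This includes Poisson input, correlated rates and feedback from the neuron.

We consider any state in which $(V,w,\nu)$ is stationary. Such a state exists, for example, for a passive leaky membrane with Poisson input, because the leak contracts differences of solutions exponentially. The spectral measure $P$ is defined by

$$\operatorname{Cov}\big(V(o,t),V(o,0)\big)=\frac1{2\pi}\int e^{i\xi t}P(d\xi).$$

When a PSD exists, it is the density of $P$.

Units are fixed once and for all, and $\langle\cdot\rangle$ denotes the average over $\mu$. Fix $\beta\in(0,1]$, as small as desired. We assume $\langle g^\beta+g^{-\beta}\rangle<\infty$, and call $\omega$ *admissible* if

$$\omega\ge\langle g^\beta+g^{-\beta}\rangle. \tag{3}$$

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the generic constant $c>0$, may depend on the fixed data above. They do not depend on $\mu$, on the lumped capacitances, or on the rates beyond $\nu_\pm$.

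## 3 Results

We first give the spectrum of Eq. 1, then deduce the 5/2 law and the set of possible exponents.

### 3.1 Power spectrum of the nonlinear cable

Let $Z_s(y,x)$ be the transfer impedance of the tree with all membrane conductances removed, so that $(sm+A)Z_s(\cdot,x)=\delta_x$. Define

$$
K_g(y,x;s)=\frac{g\,Z_s(y,x)}{1+g\,Z_s(x,x)},\qquad
q(x)=\sum_\sigma\mathbb E\big[\nu_\sigma(x,t)\,(E_\sigma-V(x,t))^2\big],
$$

$$
S_0(\omega)=\frac1{\omega^2}\int_{\mathcal T}q(x)\,\big\langle|K_g(o,x;i\omega)|^2\big\rangle\,dx. \tag{4}
$$

We have $q\asymp1$, because $V$ is bounded and $q\ge\nu_-(E_e-E_i)^2/2$. Also put

$$
Y(\omega)=\sqrt\omega+C_0\omega,\qquad
B(\omega)=\frac1{Y(\omega)}\left\langle\frac g{g+Y(\omega)}\cdot\frac g{g+\sqrt\omega}\right\rangle .
$$

Up to constants, $Y$ is the modulus of the input admittance at $o$ at high frequency.

**Theorem 1.** *Suppose the kernels are exponential. For every $\rho>1$ and $\varepsilon>0$ there is $\omega_0$ such that, for all admissible $\omega\ge\omega_0$,*

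$$
\left|\frac{P([\omega,\rho\omega])}{\int_\omega^{\rho\omega}S_0(\xi)\,d\xi}-1\right|\le\varepsilon .
$$

*The threshold $\omega_0$ does not depend on $\mu$, on the lumped capacitances, or on the rates beyond $\nu_\pm$. Moreover, for large $\omega$,*

$$S_0(\omega)\asymp\omega^{-2}B(\omega). \tag{5}$$

*The same conclusions hold with finite rise times if, in addition, $g\ge\omega^3$ almost surely.*

The proof is in Appendices 1 and 2. Equation 4 has the form of Campbell's formula for non-interacting events, although $V$ is not a sum of such events. To leading order, all effects of shunting, active currents and input correlations are contained in the weight $q$.

For a single amplitude $g$ and exponential kernels, Eq. 5 gives five regimes.

| Admittance at $o$ | Amplitude | Exponent |
|---|---|---|
| Dendritic, $C_0\sqrt\omega\ll1$ | $g\gg\sqrt\omega$ | **5/2** |
| Dendritic | $g\ll\sqrt\omega$ | 7/2 |
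| Somatic, $C_0\sqrt\omega\gg1$ | $g\gg C_0\omega$ | 3 |
| Somatic | $\sqrt\omega\ll g\ll C_0\omega$ | 4 |
| Somatic | $g\ll\sqrt\omega$ | 9/2 |

The second and last rows are those of linear theory. The other three are due to saturation.

### 3.2 The 5/2 law

**Theorem 2.** *Let all amplitudes equal $g$, and suppose that $\nu_\sigma(x,t)=\nu_{\sigma,b}(t)$ along each branch $b$ meeting $o$. Let $\omega,g\to\infty$ with*

$$\omega\ge2g^\beta,\qquad C_0\sqrt\omega\to0,\qquad \omega/g^2\to0 .$$

*If a kernel has a finite rise time, strengthen the last condition to $\omega\le g^{1/3}$. Then, for every $\rho>1$,*

$$
P([\omega,\rho\omega])=(1+o(1))\int_\omega^{\rho\omega}\frac{A_*}{\xi^{5/2}}\,d\xi,
\qquad
A_*=\sum_{b}\frac{q_b}{\sqrt{r_bc_b}}\int_0^\infty\frac{du}{\big|\cosh(u\sqrt i)+p_b\sinh(u\sqrt i)\big|^2}.
$$

*Here sums run over the branches meeting $o$, and*

$$p_b=\sum_{b'\ne b}\frac{\eta_{b'}}{\eta_b},\qquad q_b=\sum_\sigma\mathbb E\big[\nu_{\sigma,b}(t)\,(E_\sigma-V(o,t))^2\big].$$

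*The coefficient $A_*$ stays between two positive constants.*

*Proof.* By Theorem 1, it suffices to evaluate $S_0(\xi)$ for $\xi\in[\omega,\rho\omega]$. By Lemma 1(a) of Appendix 1, only the half-branches adjacent to $o$ contribute. On each, substitute $d(o,x)=u/\sqrt{r_bc_b\xi}$.

For fixed $u$, Eq. 7 shows that $1/K_g$ tends to $\cosh(u\sqrt i)+p_b\sinh(u\sqrt i)$. Equation 17, which holds with probability tending to one, and stationarity give $q(x)-q_b\to0$. Lemma 1(a) supplies an integrable bound of order $e^{-cu}$, so dominated convergence applies. ∎

Since $\beta$ is arbitrary, the law covers arbitrarily many decades as $g$ grows. Its exponent does not depend on the tree, the active currents or the correlations.

The same proof gives the full crossover for exponential synapses when $o$ lies inside a uniform, uniformly driven cylinder $b$. Then $p=1$ in Eq. 7, up to an exponentially small error, and for admissible $\omega\to\infty$,

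$$
S_0(\omega)=(1+o(1))\,\frac{\sqrt2\,q_b}{\sqrt{r_bc_b}}\;\frac{\omega^{-5/2}}{1+\sqrt{2\omega/\omega_g}+\omega/\omega_g},
\qquad\omega_g=\frac{g^2r_b}{4c_b}. \tag{6}
$$

The logarithmic slope of this expression steepens from $-5/2$ to $-7/2$, and equals $-3$ at $\omega_g$.

### 3.3 Exponents allowed by the standard cable model

Let $\bar P(\omega)=P([\omega,2\omega])/\omega$. The mean exponent between two frequencies is

$$\alpha(\omega_1,\omega_2)=\frac{\log\big(\bar P(\omega_1)/\bar P(\omega_2)\big)}{\log(\omega_2/\omega_1)} .$$

The *limiting exponent* is its limit as $\omega_2\to\infty$, when this exists.

**Theorem 3.** *Suppose the kernels are exponential, and let $\omega_1<\omega_2$ be large and admissible.*

*(a) We always have $\alpha(\omega_1,\omega_2)\ge\frac52-O\big(1/\log(\omega_2/\omega_1)\big)$.*

*(b) If $C_0\sqrt{\omega_1}\ge1$, or if $g\le Y(\omega_1)$ almost surely, then $\frac52$ can be replaced by $3$.*

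*(c) For a fixed neuron and input, a limiting exponent lies in $(\frac52,\frac72]$ if $C_0=0$, and in $(3,\frac92]$ if $C_0>0$. Each value in the relevant interval occurs on every tree, already with a passive membrane and Poisson input.*

*Proof.* By Theorem 1, $\bar P(\omega)\asymp\omega^{-2}B(\omega)$. Part (a) follows because $\sqrt\omega\,B(\omega)$ is nonincreasing.

In the two cases of (b), for $\omega\ge\omega_1$, the function $\omega B(\omega)$ is comparable respectively to

$$\frac1{C_0}\left\langle\frac{g^2}{(g+Y)(g+\sqrt\omega)}\right\rangle\qquad\text{and}\qquad\frac\omega{Y^2}\left\langle\frac{g^2}{g+\sqrt\omega}\right\rangle .$$

Both are nonincreasing.

For (c), let constants depend on $\mu$ and $C_0$. If $C_0=0$, then

$$\omega^{-3/2}\lesssim B(\omega)\asymp\omega^{-1/2}\langle\min(1,g^2/\omega)\rangle\lesssim\omega^{-(1+\beta)/2}.$$

If $C_0>0$, then

$$\omega^{-5/2}\lesssim B(\omega)\asymp\omega^{-1}\langle\min(1,g/\omega)\min(1,g/\sqrt\omega)\rangle\lesssim\omega^{-1-\beta}.$$

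This gives the two intervals. To fill them, take $\mu(g>u)=u^{-\gamma}$ for $u\ge1$, with $\gamma>0$. Splitting the averages at $\sqrt\omega$ and $\omega$ gives the limiting exponents

$$\min\Big(\frac{5+\gamma}2,\frac72\Big)\quad(C_0=0),\qquad\min\Big(3+\gamma,\frac{7+\gamma}2,\frac92\Big)\quad(C_0>0).\qquad∎$$

### 3.4 Somatic and synchronous input

Our hypotheses exclude simultaneous events and synapses concentrated on the soma. These cannot lower the limiting somatic exponent below 3 if the mean conductance is finite.

**Proposition 4.** *Let $C_0>0$ and let the kernels be exponential. Assume about the events only that they are locally finite, jointly stationary with $(V,w)$, and have finite mean summed amplitude $\bar g$ per unit time. If $\Delta$ is the width of the voltage range, then*

$$\frac1{2\pi}\int\xi^2P(d\xi)\le\frac{\mathbb E\|F\|^2+\Delta^2\bar g}{C_0}.$$

*Proof.* Let $\Phi=\mathcal E(V)+\sum_{t_j\le t}g_ja_{\sigma_j}(t-t_j)(V(x_j,t)-E_{\sigma_j})^2$. The kernels decrease, so testing Eq. 1 with $\partial_tV$ gives $\Phi'\le\|F\|^2-\|\partial_tV\|^2$ between events. Event $j$ increases $\Phi$ by at most $\Delta^2g_j$.

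Integrate over $[0,t]$, use $\Phi(t)\ge0$, and divide by $t$. The ergodic theorem gives $\mathbb E\|\partial_tV\|^2\le\mathbb E\|F\|^2+\Delta^2\bar g$. Finally, $C_0|\partial_tV(o,t)|^2\le\|\partial_tV\|^2$. ∎

## 4 Discussion

Theorem 3 and Proposition 4 identify when the bound $\alpha\ge3$ of [3] is correct at high frequency. For distributed input, it holds when the soma dominates the admittance or when single events are smaller than that admittance, even with active currents and correlated rates. In general it fails, and the sharp bound is $5/2$. An exponent near 2.5 therefore does not by itself require a non-ideal capacitor.

The conditions for the 5/2 law are demanding. With the parameters of [3] (1 µF/cm², 2 Ωm, radius 1 µm), an event of 1 nA at a driving force of 60 mV corresponds to 17 nS, and Eq. 6 gives $\omega_g/2\pi\approx110$ Hz. At radius 0.2 µm the same event gives about 14 kHz. The exponent in Eq. 6 is below 2.6 only under about $\omega_g/50$. Thin dendrites with strong shaft input are thus the natural place to look.

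Saturation can be distinguished experimentally from a non-ideal capacitance. It requires some events to carry the recorded potential most of the way to a reversal potential. Also, scaling all conductances by a common factor moves $\omega_g$ by the square of that factor, while the power well below $\omega_g$ changes only through $q$.

We have not estimated $\omega_0$ numerically, and morphology or correlations can shape the spectrum below it. The model omits spine-neck resistance, voltage-dependent synapses and channel noise. The results therefore do not decide which mechanism operates at 100–400 Hz in the recordings of [1, 2]. They determine what the nonlinear standard model predicts at high frequency under distributed input.

## Appendix 1: Impedance analysis of the tree

### Frequency domain

Put $h_s(y,x)=Z_s(y,x)/Z_s(x,x)$.

**Lemma 1.** *Let $s=\omega$ or $s=i\omega$, with $\omega$ large. The following hold uniformly in $g>0$.*

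*(a) $|Z_s(x,x)|\lesssim\omega^{-1/2}$, $\ |h_s(y,x)|\lesssim e^{-c\sqrt\omega\,d(x,y)}$, and $|K_g(y,x;s)|\lesssim\min(1,g)\,e^{-c\sqrt\omega\,d(x,y)}$.*

*(b) Let $b$ meet $o$, and let $x$ lie in the half of $b$ adjacent to $o$. Put $z=d(o,x)\sqrt{r_bc_bs}$, and let $p\,\eta_b\sqrt s$ be the admittance at $o$ after $b$ is disconnected. Then*

$$
\frac1{K_g(o,x;s)}=\big(1+O(e^{-c\sqrt\omega})\big)\left[\cosh z+p\sinh z+\frac{(1+p)\,\eta_b\sqrt s}{g}\,e^z\right], \tag{7}
$$

*where $p=p_b+C_0\sqrt s/\eta_b+O(e^{-c\sqrt\omega})$.*

*(c) With $Y=Y(\omega)$, $\ \displaystyle\int_{\mathcal T}|K_g(o,x;s)|^2dx\asymp\frac{g^2}{Y(g+Y)(g+\sqrt\omega)}$.*

*Proof.* The input admittance of any subtree has the form $\mathcal E(u)+s\int|u|^2dm$, so it lies in the closed first quadrant.

Consider a cylinder of length $l$ terminated by a load $p\,\eta_b\sqrt s$, and put $z=l\sqrt{r_bc_bs}$. Its voltage attenuation and input admittance are [14]

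$$\frac1{\cosh z+p\sinh z},\qquad\eta_b\sqrt s\;\frac{\sinh z+p\cosh z}{\cosh z+p\sinh z}.$$

Here $|\arg p|\le\pi/4$ and $\arg z\in\{0,\pi/4\}$. The expansion $\tanh z=\sum_{n\ge1}2z/(z^2+(n-\frac12)^2\pi^2)$ shows that $|\arg\tanh z|\le\pi/4$. Hence $\operatorname{Re}(p\tanh z)\ge0$, and

$$|\cosh z+p\sinh z|\asymp e^{\operatorname{Re}z}\big(1+|p|\min(1,|z|)\big). \tag{8}$$

Multiplying attenuations along a path gives the bound on $h_s$.

Since $|1-p|\le|1+p|$, the admittance into a cylinder of length bounded below is $\eta_b\sqrt s\,(1+O(e^{-c\sqrt\omega}))$, whatever its load. Every point has at least half a branch on one side. Thus $Y_x=1/Z_s(x,x)$ satisfies $|Y_x|\gtrsim\sqrt\omega$. As $K_g=h_s\,g/(g+Y_x)$ and $\operatorname{Re}Y_x\ge0$, part (a) follows.

In the situation of (b), adding the admittances on the two sides of $x$ gives

$$Y_x=\big(1+O(e^{-c\sqrt\omega})\big)\frac{(1+p)\,\eta_b\sqrt s\,e^z}{\cosh z+p\sinh z}.$$

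Sums in the first quadrant preserve relative errors up to a constant, so Eq. 7 follows. Adding the admittances at $o$ gives the value of $p$, and shows that $1+|p|\asymp|1+p|\asymp Y/\sqrt\omega$.

For (c), put $\Lambda_1=1+Y/g$ and $\Lambda_2=Y/\sqrt\omega\ge1$. By Eq. 8 and $|g+Y_x|\asymp g+|Y_x|$,

$$|K_g(o,x;s)|\asymp\frac{e^{-\operatorname{Re}z}}{\Lambda_1+\Lambda_2\min(1,|z|)}.$$

The region $|z|\le1$ contributes an amount comparable to $\omega^{-1/2}/(\Lambda_1(\Lambda_1+\Lambda_2))$, which is comparable to the claimed value. The rest of these half-branches contributes at most a constant times as much. By (a), the remainder of the tree contributes $O(\min(1,g)^2e^{-c\sqrt\omega})$, which is smaller. ∎

Part (c) and $q\asymp1$ prove Eq. 5.

### Time domain

Let $u_g(y,x;t)$ be the response to a conductance step at $x$ with unit driving force:

$$m\,\partial_tu+Au=g\,(1-u(x))\,\delta_x\quad(t>0),\qquad u=0\quad(t\le0).$$

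By comparison, $0\le u_g\le1$, and $u_g$ increases with $t$ and $g$. Its Laplace transform is $K_g/s$. Therefore

$$u_g(y,x;t)\le e^{st}K_g(y,x;s)\qquad(s>0). \tag{9}$$

We also need smoothing bounds. Let $v(t)$ evolve from data of size $O(1)$ under the self-adjoint semigroup with form $\mathcal E(v)+g\,v(x)^2$, where $g\ge0$. This covers $1-u_g$ and the free cable $m\,\partial_tv+Av=0$. The spectral theorem and the inequality $\sup|v|^2\lesssim\|v\|^2+\mathcal E(v)$ give, uniformly in $g$,

$$\sup|\partial_t^nv|\lesssim t^{-n}(1+t^{-1/2}),\qquad|v(y)-v(y')|^2\lesssim d(y,y')\,\mathcal E(v)\lesssim d(y,y')/t. \tag{10}$$

Finally, the heat kernel of the free cable attains its maximum on the diagonal, where it decreases in time. For small $t$ it is therefore at most $e\,t^{-1}\sup_xZ_{1/t}(x,x)\lesssim t^{-1/2}$.

## Appendix 2: Reduction of the spectrum to single events

We now prove the asymptotic formula of Theorem 1. Set

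$$L=\omega^{1/100},\quad T=L/\omega,\quad T_1=L^2/\omega,\quad T_2=\omega^{-1/3},\quad R=\omega^{-1/7},\quad s=1/T_1 .$$

A quantity is *negligible* if it is $O(\omega^{-n})$ for every $n$.

### Band-pass filtering

Fix a nonzero real function $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, and put $\psi_\omega(t)=\omega\psi(\omega t)$. Constants may now depend on $\psi$. The filter output $W=\int\psi_\omega(t)V(o,t)\,dt$ satisfies $\mathbb EW^2=\frac1{2\pi}\int|\hat\psi(\xi/\omega)|^2P(d\xi)$. We will prove, uniformly, that

$$\mathbb EW^2=(1+o(1))\,M,\qquad M=\frac1{2\pi}\int|\hat\psi(\xi/\omega)|^2S_0(|\xi|)\,d\xi. \tag{11}$$

For $\lambda\ge1$ we have $B(\omega)\le B(\omega/\lambda)\le\lambda^{5/2}B(\omega)$. Thus $S_0(\xi)\asymp S_0(\omega)$ for $\xi\asymp\omega$. Theorem 1 then follows from Eq. 11 by approximating the indicator of $\{1\le|\xi|\le\rho\}$ from above and below by functions $|\hat\psi|^2$.

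We have $M\asymp B(\omega)/\omega$. By Eq. 3, $g\ge(2\omega)^{-1/\beta}$ with probability at least $1/2$. Hence $M$ is bounded below by a fixed power of $1/\omega$, and negligible terms are $o(M)$. Lemma 1(c) also gives

$$I:=T_1\int\langle K_g(o,x;s)^2\rangle\,dx\asymp T_1B(s)\lesssim L^7M. \tag{12}$$

Write $\ell(f)=\int_{-T}^T\psi_\omega(t)f(o,t)\,dt$. Then $|\ell(f)|\lesssim\sup_{|t|\le T}|f(o,t)|$, and $W-\ell(V)$ is negligible.

The function $\psi$ decays rapidly and all its moments vanish. Taylor's formula therefore gives, for $\omega\tau\ge1$ and every $n$,

$$\Big|\int_{-\tau}^\tau\psi_\omega f\,dt\Big|\lesssim(\omega\tau)^{-n}\max_{k\le n}\ \tau^k\sup_{[-\tau,\tau]}|f^{(k)}|. \tag{13}$$

Call an event *old* if $t_j\le-T_1$. Number the *new* events, those in $(-T_1,T]$, as $1,\dots,N$ in order of time. Let $V^j$ be the solution that agrees with the stationary one up to time $-T_1$, and afterwards receives only the first $j$ new events. With $D_j=V^j-V^{j-1}$,

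$$\ell(V)=\ell(V^0)+\sum_{j=1}^N\ell(D_j).$$

Put $\kappa_j=K_{g_j}(o,x_j;s)$. Applying Eq. 2 once, and then successively to the later and earlier event of each pair, gives

$$
\mathbb E\Big[\sum_j\kappa_j^2\,\Big|\,\text{past at }-T_1\Big]\lesssim I,\qquad
\mathbb E\Big[1_{N\ge2}\Big(\sum_j\kappa_j\Big)^2\Big]\le2\,\mathbb E\sum_{i\ne j}\kappa_j^2\lesssim T_1I. \tag{14}
$$

### The main term

Define the idealized contribution of a new event by

$$W_j=\big(E_{\sigma_j}-V(x_j,t_j)\big)\;\ell\big(u_{g_j}(\cdot,x_j;\cdot-t_j)\big).$$

By Eq. 9, $|W_j|\lesssim\kappa_j$. The potential is continuous and adapted, hence predictable. So Eq. 2 and stationarity give

$$\mathbb E\sum_jW_j^2=\int_{-T_1}^Tdt'\int q(x)\,\big\langle\ell\big(u_g(\cdot,x;\cdot-t')\big)^2\big\rangle\,dx .$$

At negligible cost, replace $\ell(\cdots)$ by $\phi(t')=\int_{\mathbb R}\psi_\omega(t)\,u_g(o,x;t-t')\,dt$. For $t'>T$ we have $|\phi(t')|\lesssim(\omega t')^{-n}$. For $t'<-T_1$, Eqs. 10 and 13 with $\tau=|t'|/2$, together with the decay of $\psi$, give $|\phi(t')|\lesssim T_1^{-1/2}(\omega|t'|)^{-n}$. The $t'$ integral may thus be extended to $\mathbb R$.

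The measure $du_g(o,x;t)$ has Fourier transform $K_g(o,x;i\xi)$. By Plancherel's theorem,

$$\int\phi^2\,dt'=\frac1{2\pi}\int|\hat\psi(\xi/\omega)|^2\,\frac{|K_g(o,x;i\xi)|^2}{\xi^2}\,d\xi .$$

Hence $\mathbb E\sum_jW_j^2-M$ is negligible. By Eqs. 12 and 14,

$$\mathbb E\big[1_{N=1}W_1^2\big]=(1+o(1))\,M. \tag{15}$$

### Old events carry no high-frequency power

**Lemma 2.** *$\mathbb E\,\ell(V^0)^2$ is negligible.*

*Proof.* Let $G_j(t)$ be the conductance of old event $j$, and $G=\sum_jG_j(0)$. Since $\beta\le1$, subadditivity and Eqs. 2–3 give $\mathbb EG^\beta\lesssim\omega$.

We absorb these possibly very large conductances into the norm. Let $X$ be $H^1(\mathcal T)$ with

$$\|v\|_X^2=\|v\|^2+T\mathcal E(v)+T\sum_jG_j(0)\,|v(x_j)|^2 ,$$

and let $\mathcal A\ge1$ be the associated self-adjoint operator in $L^2(m)$. Then $U(\theta)=V^0(\cdot,T\theta)$ satisfies

$$\partial_\theta U+\mathcal AU+\Pi(\theta)U=U+TF+J(\theta),$$

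where

$$\Pi(\theta)v=T\sum_j\big(G_j(T\theta)-G_j(0)\big)v(x_j)\,\delta_{x_j},\qquad J(\theta)=T\sum_jG_j(T\theta)E_{\sigma_j}\delta_{x_j}.$$

Each kernel satisfies $|a^{(k)}(t)|\lesssim a(t)/\min(t,1)^k$. For $|\theta|\le3$, old events have age at least $T_1/2$. By Cauchy–Schwarz, for each $k\ge0$,

$$\|\partial_\theta^k\Pi\|_{X\to X'}\lesssim1/L,\qquad\|\partial_\theta^kJ\|_{X'}\lesssim\sqrt G .$$

Multiply $\Pi$ by a cutoff supported in $(-3,3)$ and equal to one on $(-2,2)$. By the Leibniz rule and interpolation, it then maps $H^\zeta(\mathbb R;X)$ to $H^\zeta(\mathbb R;X')$ with norm $O(1/L)$, for each fixed $\zeta\ge0$.

Let $\Omega'\Subset\Omega\subset(-2,2)$ be intervals, and let $\chi\in C_c^\infty(\Omega)$ equal one on $\Omega'$. With $\mathcal R=(\partial_\theta+\mathcal A)^{-1}$,

$$\chi U=\mathcal Rf+\mathcal R(\chi J-\Pi\chi U),\qquad f=\chi'U+\chi(U+TF).$$

By the spectral theorem, the Fourier multiplier $(i\xi+\mathcal A)^{-1}$ has norm at most

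- $1$ from $X'$ to $X$,
- $|1+i\xi|^{-1/2}$ from $L^2$ to $X$ and from $X'$ to $L^2$,
- $|1+i\xi|^{-1}$ from $L^2$ to $L^2$.

For large $\omega$, the Neumann series for $(1+\mathcal R\Pi)^{-1}$ converges in both $L^2(\mathbb R;X)$ and $H^{k+1/2}(\mathbb R;X)$. Using it, and then the equation once more, we get

$$\|\chi U\|_{H^{k+1/2}(\mathbb R;X)}+\|\chi U\|_{H^{k+1}(\mathbb R;L^2)}\lesssim\|f\|_{H^k(\mathbb R;L^2)}+\sqrt G .$$

To bound $f$, we use Moser's inequality [15]: for smooth $\Psi$ and uniformly bounded $v$,

$$\|\Psi(v)\|_{H^k(\Omega)}\lesssim1+\|v\|_{H^k(\Omega)}.$$

Apply it at each $x$, first inductively to $\partial_\theta w=T\Gamma(x,U,w)$, and then to $F$. Integrating in $x$ gives $\|f\|_{H^k(\mathbb R;L^2)}\lesssim1+\|U\|_{H^k(\Omega;L^2)}$.

Each shrinking of the interval thus gains one derivative. Starting from the boundedness of $U$, we obtain $\|U\|_{H^n((-1,1);X)}\lesssim1+\sqrt G$ for every $n$. Since $|v(o)|\lesssim T^{-1/2}\|v\|_X$, Sobolev embedding in time and Eq. 13 give

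$$|\ell(V^0)|\lesssim\min\big(1,\;L^{-n}T^{-1/2}(1+\sqrt G)\big).$$

The lemma follows from $\min(1,z)^2\le z^{2\beta}$ and $\mathbb EG^\beta\lesssim\omega$. ∎

### A bound on each new event

Write $x=x_j$, $g=g_j$ and $g(t)=g\,a_{\sigma_j}(t-t_j)\le g$. Let $Q(t)\ge0$ be the conductance measure of the earlier events. The difference $D_j$ starts from zero at $t_j$ and satisfies

$$m\,\partial_tD_j+AD_j+\big(Q(t)+g(t)\delta_x\big)D_j=g(t)\big(E_{\sigma_j}-V^{j-1}(x,t)\big)\delta_x+mf,$$

where $f$ is now the difference of the ionic terms. Split $D_j=D_j^{\rm syn}+D_j^{\rm ion}$ according to these two sources.

**Lemma 3.** *For $t\le T$, $\ |D_j(o,t)|\lesssim\kappa_j$ and $|D_j^{\rm ion}(o,t)|\lesssim T_1\kappa_j$.*

*Proof.* Put $D^*(y)=\sup_{t\le T}|D_j(y,t)|$. Gronwall's inequality for $w$ gives $|f(y,t)|\lesssim D^*(y)$.

The step response $u_g$ is a supersolution for the source $g(t)\delta_x$, because $g(1-u_g)+g(t)u_g\ge g(t)$. Since $t-t_j\le2T_1$, comparison and Eq. 9 give

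$$|D_j^{\rm syn}|\lesssim u_g\lesssim\tilde g\,Z_{2s}(\cdot,x),\qquad|D_j^{\rm ion}|\lesssim\mathbf Z_{2s}D^* .$$

Here $\tilde g=g/(1+gZ_{2s}(x,x))$, and $\mathbf Z_{2s}$ is the positive operator with kernel $Z_{2s}$ relative to $m$. Its norm on bounded functions is $1/(2s)$.

Thus $D^*\le c_1\tilde gZ_{2s}(\cdot,x)+c_1\mathbf Z_{2s}D^*$ for some constant $c_1$. For $s\ge c_1$, iteration and the resolvent identity give

$$D^*\le c_1\tilde g\,Z_{2s-c_1}(\cdot,x)\le c_1\tilde g\,Z_s(\cdot,x).$$

The same identity gives $\mathbf Z_{2s}Z_s(\cdot,x)\le Z_s(\cdot,x)/s$. Finally, $Z_s(x,x)\le2Z_{2s}(x,x)$ by the eigenfunction expansion, so $\tilde gZ_s(o,x)\le2\kappa_j$. ∎

### Localization near the recording site

Let $\mathcal B$ be the ball of radius $R$ around $o$, and $\frac12\mathcal B$ that of radius $R/2$. Let $\mathcal G$ be the event that the old conductance in $\mathcal B$ totals at most $e^{-\sqrt L}$ at all times $t\ge-1$. It is determined by the past at $-T_1$.

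An event occurs in $\mathcal B$ during $(-L,-T_1]$ with probability $O(LR)$. The conductance of still earlier events is bounded, for all $t\ge-1$, by a variable whose $\beta$-th moment is $O(\omega e^{-cL})$. By Markov's inequality, $\Pr(\mathcal G^c)\lesssim LR$.

**Lemma 4.** *Let $v=O(1)$ on $\mathcal B$ during a time interval of length at most $2T_2$, with zero initial value. Suppose that, inside $\mathcal B$, it solves the cable equation with a nonnegative conductance and a source of negligible total variation. Then $v$ is negligible on $\frac12\mathcal B$.*

*Proof.* By the heat kernel bound, the response of the free cable to the absolute value of the source is negligible. Add to this response a large constant times

$$e^{t/T_2}\sum_{z\in\partial\mathcal B}h_{1/T_2}(\cdot,z),$$

with $t$ measured from the start of the interval. The sum dominates $|v|$ by comparison. By Lemma 1(a), the added term is $O(e^{-cR/\sqrt{T_2}})$ on $\frac12\mathcal B$, and $R/\sqrt{T_2}=\omega^{1/42}$. ∎

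On $\mathcal G$, apply Lemma 4 from time $-T_2$ to the difference between $V^0$ and the solution with the same initial value and ionic source but no synapses. The ionic source is bounded, so it contributes $O(T_2)$. Hence, on $\frac12\mathcal B$ and up to time $T$, $V^0$ is within $O(T_2)$ of a free solution started at $-T_2$. Equation 10 now gives, for $y\in\frac12\mathcal B$ and $t,t'\in[-T_1,T]$,

$$|V^0(y,t)-V^0(y,t')|\lesssim T_1T_2^{-3/2}+T_2\lesssim\omega^{-1/3}, \tag{16}$$

$$|V(y,-T_1)-V(o,-T_1)|\lesssim\sqrt{d(o,y)/T_2}+T_2. \tag{17}$$

### An isolated event

We claim that on $\mathcal G\cap\{N=1\}$,

$$|\ell(D_1)-W_1|\lesssim\omega^{-1/3}\kappa_1+\text{negligible}. \tag{18}$$

If $x=x_1\notin\frac12\mathcal B$, then $\kappa_1$ is negligible by Lemma 1(a), and the claim follows from Lemma 3.

Otherwise, we make three replacements.

1. Drop $D_1^{\rm ion}$. This costs $O(T_1\kappa_1)$ by Lemma 3.
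2. Delete $Q$ from the equation for $D_1^{\rm syn}$. This has a negligible effect by Lemma 4.
3. Freeze $V^0(x,t)$ at its value $V(x,t_1)$. This costs $O(\omega^{-1/3}\kappa_1)$ by Eq. 16, comparison and Eq. 9.

What remains is $(E_{\sigma_1}-V(x,t_1))\,v(t-t_1)$, where $v$ is the response of the free cable to the conductance $g\,a(t)$ with unit driving force.

If $g\,a(t)\ge g'$ on $[\delta,2T_1]$, comparison gives $u_{g'}(t-\delta)\le v(t)\le u_g(t)$ for $t\le2T_1$. Since $|\psi_\omega|\lesssim\omega$, replacing $v$ by $u_g$ changes $\ell$ by at most a constant times

$$
\omega\int_0^\infty e^{-st}\big(u_g(t)-u_{g'}(t-\delta)\big)dt
=\omega T_1\big(K_g-e^{-s\delta}K_{g'}\big)
\le\omega T_1\kappa_1\left[s\delta+\frac{1-g'/g}{1+g'Z_s(x,x)}\right].
$$

For an exponential kernel, take $\delta=0$ and $g'=g\,e^{-2T_1/\tau}$. The error is $O(\omega T_1^2\kappa_1)$.

For a finite rise time, take $\delta=\omega^{-3/2}$ and $g'=cg\delta\gtrsim\omega^{3/2}$. The constant eigenfunction gives $Z_s(x,x)\ge T_1/m(\mathcal T)$, so the error is $O(\omega^{-1/2}\kappa_1)$. This proves Eq. 18 in both cases.

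### Conclusion of the proof

Lemma 2 controls $\ell(V^0)$. Lemma 3 and Eq. 14 control the events $\{N\ge2\}$ and $\mathcal G^c$, and Eq. 18 covers the remaining case. Together with Eq. 12, they give

$$
\mathbb E\big|W-1_{N=1}W_1\big|^2\lesssim\big(T_1+LR+\omega^{-2/3}\big)I+\text{negligible}\lesssim L^8\omega^{-1/7}M=o(M).
$$

With Eq. 15, this proves Eq. 11. Every estimate has the uniformity stated in Section 2, so Theorem 1 follows. ∎
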